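\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ep}{\mathsf{Ep}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\snr}{snr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower Bounds for ERM with Known Data\\ and Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized empirical risk minimization with $n$ smooth losses, each depending on $m$ linear scores, when only the average loss is convex. Csiba and Richt\'arik gave data-dependent rates for this problem under arbitrary mini-batching. We ask how much more the data can help: the method receives all of it for free and pays only for evaluating losses and their gradients. Fix $0<\delta\le 1/2$ and let the condition number be $n^{1/2+\delta}$. With convex losses, a constant number of epochs then halves the optimality gap. With non-convex losses and $n$ large, we prove that every randomized method needs $e^{\Omega(m)}$ epochs in the worst case, for $m$ between a large constant and $\sqrt{\log n}$. For each fixed $m\ge2$ it needs $\Omega((\log n/\log\log n)^{(m-1)/2})$ epochs. Hence no method can guarantee a number of epochs polynomial in $m$ and in the logarithms of $n$ and the condition number.
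\end{abstract}

\section{Introduction}

An instance of L2-regularized empirical risk minimization (ERM) consists of examples $A_1,\dots,A_n\in\R^{d\times m}$, losses $\phi_1,\dots,\phi_n:\R^m\to\R$ and a parameter $\lambda>0$. The task is to solve
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\left[P(w):=f(w)+\frac{\lambda}{2}\|w\|^2\right],\qquad f(w):=\frac1n\sum_{i=1}^n\phi_i(A_i^\top w).
\end{equation}
The number $m$ of scores seen by one loss, for instance the number of classes, is typically much smaller than $d$.

We assume that $\|A_i\|\le1$, that each $\nabla\phi_i$ is $l$-Lipschitz on $\R^m$, and that $f$ is convex on $\R^d$. The individual losses may be non-convex. We write $\kappa:=l/\lambda$ for the condition number and $w^*$ for the minimizer. An \emph{epoch} means $n$ evaluations of a loss and its gradient, at any indices and any points.

\subsection{Background}

Shalev-Shwartz \cite{SS15} observed that a dual-free version of SDCA converges without convexity of the individual losses. Csiba and Richt\'arik \cite{CR} extended the method to arbitrary mini-batching schemes and used the structure in \eqref{eq:erm} to make its rate depend on the data. For uniform serial sampling, and up to logarithmic factors, their bounds give
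\[
1+\kappa/n\ \text{ epochs for convex losses},\qquad 1+\kappa^2/n\ \text{ epochs for non-convex losses}.
\]
Acceleration reduces the second bound to $1+\sqrt\kappa/n^{1/4}$ \cite{SS16,KatX}. So a few epochs suffice up to $\kappa\approx n$ in the first case, but are only guaranteed up to $\kappa\approx\sqrt n$ in the second.

To find the limits of data-dependent methods, we let a method know the matrices $A_i$ and compute with them at no cost. For convex losses this helps enormously. Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} minimize a sum of $n$ convex Lipschitz functions of $m$ coordinates each, to normalized accuracy $\epsilon$, with $O(nm\log(nm/\epsilon))$ subgradients. Their algorithm allows the blocks to be tied by arbitrary known linear equations, such as $y_i=A_i^\top w$. Its number of epochs is linear in $m$ and logarithmic in everything else. We ask whether convexity of the average is enough for a result of this kind.

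The finite-sum lower bounds we know do not answer this question. Zhou and Gu \cite{ZG} and Han, Xie and Zhang \cite{HXZ} match the accelerated rate, under average smoothness and for linear-span methods. A method that computes freely with the data need not be of that type. Bounds for unrestricted randomized methods are due to Woodworth and Srebro \cite{WS} for convex components, and to Peng, Tang and Jia \cite{PTJ} for non-convex ones. These correspond to $A_i=I$ and $m=d$, where a cutting plane method halves the gap in $O(m\log(2+\kappa))$ epochs.

\subsection{Contributions}

We show that convexity of the average is not enough. Fix $0<\delta\le1/2$, let $\kappa=n^{1/2+\delta}$, and let $n$ be large. By Theorems~\ref{thm:growing} and~\ref{thm:fixed}, halving the initial optimality gap with probability $1/2$ requires the following number of epochs in the worst case.
\begin{center}
\begin{tabular}{|l|l|}\hline
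Number of scores & Epochs required\\ \hline
fixed $m\ge2$ & $c\,(\log n/\log\log n)^{(m-1)/2}$\\
$C\le m\le\sqrt{\log n}$ & $\exp(cm)$\\
$\log n\le m\le n$ & $\exp\big(c\sqrt{\log n\,\log m}\big)$\\ \hline
\end{tabular}
\end{center}
Here $C$ is an absolute constant, and $c>0$ depends only on $\delta$ and, in the first row, on $m$. The bounds hold for \emph{all randomized methods that know the data}. In particular, they cover any mini-batching scheme, adaptive sampling rule or preconditioner.

With convex losses and the same parameters, SVRG needs $O(1+\kappa/n)=O(1)$ epochs \cite{SVRG}. So the price of non-convex losses can be \emph{exponential in $m$}. Taking $m=\lfloor\sqrt{\log n}\rfloor$ gives two further conclusions. First, no guarantee of $\mathrm{poly}(m,\log n,\log\kappa)$ epochs is possible. Second, the range $\kappa\le\sqrt n$, in which \cite{CR} needs only logarithmically many epochs, cannot be widened by any power of $n$, even for losses of so few variables. To our knowledge these are the first lower bounds that separate the two classes of losses when the data is known.

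Our results are asymptotic, and the constants are large. They say nothing about $m=1$, and we do not claim matching upper bounds.

\section{Construction}\label{sec:construction}

The hard losses are built from homogeneous polynomials (forms) of an even degree $p\ge4$. Let $\cS_d$ be the space of symmetric $p$-tensors on $\R^d$ with the Frobenius inner product. We identify $g\in\cS_d$ with the form $g(w)=\langle g,w^{\otimes p}\rangle$. A matrix $A\in\R^{d\times m}$ defines a restriction map $R_A:\cS_d\to\cS_m$, with
\[
(R_Ag)(y)=g(Ay),\qquad (R_A^*G)(w)=G(A^\top w),\qquad \|R_A\|\le\|A\|^p.
\]

\paragraph{Parameters.} Given an integer $T\ge1$, set
\[
N=16T,\quad D=d^p,\quad \lambda=N^{-4},\quad \mu=N^{-2p},\quad \varepsilon=N^{-3p}d^{-1/2},\quad \sigma=D^{88},\quad \beta=D^{105}\sqrt{n\log n}.
\]

\paragraph{Public part.} The examples $A_i$ are a typical sample from the Frobenius unit ball, fixed in Lemma~\ref{lem:data}. Put $R_i=R_{A_i}$ and $M=\frac1n\sum_iR_i^*R_i$. Let $v_0=d^{-1/2}(1,\dots,1)$, and fix $\omega_i\in\R^m$ with $\frac1n\sum_iA_i\omega_i=v_0$. Lemma~\ref{lem:data} ensures that $M$ is invertible and that such $\omega_i$ exist. Fix once and for all a $C^2$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

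\paragraph{Hidden part.} Independently draw $v_1,\dots,v_{N-1}$ uniformly from $\{\pm d^{-1/2}\}^d$, and standard Gaussian vectors $Z_0\in\cS_d$ and $Z_1,\dots,Z_n\in\cS_m$. Let $v_N=0$ and $u_t=v_{t-1}-v_t$. Define
\begin{align}
\Theta_t(w)&=\mu\|w\|^p+\frac1p\sum_{j=1}^t(u_j^\top w)^p\qquad(0\le t\le N),\nonumber\\
G_i&=\sigma\sqrt n\,Z_i+R_iM^{-1}\Big(\Theta_N+\varepsilon Z_0-\frac{\sigma}{\sqrt n}\sum_{j=1}^nR_j^*Z_j\Big),\label{eq:shares}\\
\phi_i(y)&=\chi\Big(\frac{\|y\|}{2d^4}\Big)G_i(y)+\beta\,(\|y\|-d)_+^2-\omega_i^\top y.\label{eq:loss}
\end{align}
The cutoff and the penalty in \eqref{eq:loss} act only far from the origin. They make the losses globally smooth while keeping $f$ convex.

The large masks $Z_1,\dots,Z_n$ cancel in the average. Indeed, $\frac1n\sum_iR_i^*G_i=\Theta_N+\varepsilon Z_0$, that is,
\begin{equation}\label{eq:sum}
\frac1n\sum_{i=1}^nG_i(A_i^\top w)=\Theta_N(w)+\varepsilon Z_0(w).
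\end{equation}
Convex losses could not be masked in this way, because their Hessians cannot cancel.

Here is why the problem is hard. An evaluation of $\phi_i$ reveals a few linear measurements of $G_i$. A combination $\sum_i\langle Y_i,G_i\rangle$ of measurements escapes the masks only if $Y_i\approx R_ig$ for one form $g$ and nearly all $i$. Half an epoch leaves about half of the losses untouched, so $g$ must have been prepared half an epoch earlier. We will show that all prepared forms lie near a subspace containing only a small fraction of the dimensions of $\cS_d$. On such a subspace, the noise $\varepsilon Z_0$ hides every link $u_j^{\otimes p}$ that was independent of the preparation. The method therefore advances along the chain $v_0,v_1,\dots$ by at most one step per half epoch.

\section{Main Results}

A \emph{method} is a randomized algorithm, with measurable decision rules, which receives $A_1,\dots,A_n$, $\lambda$ and $l$. It adaptively calls the oracle $(i,y)\mapsto(\phi_i(y),\nabla\phi_i(y))$ and outputs a point $\hat w$. It \emph{succeeds} if
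\[
P(\hat w)-P(w^*)\le\tfrac12\big(P(0)-P(w^*)\big).
\]
Let $\Ep(n,m,\kappa)$ be the least $q/n$ such that some method making at most $q$ calls succeeds with probability at least $1/2$ on every problem \eqref{eq:erm} that satisfies our assumptions with $l/\lambda\le\kappa$, in any dimension $d$. Padding the examples with zero columns shows that $\Ep$ is nondecreasing in $m$. For $n\ge2$, our bounds are stated in terms of
\[
\Gamma:=\min\Big\{n,\ \frac{\kappa}{\sqrt{n\log n}}\Big\}.
\]

We call unit vectors $x_1,\dots,x_s\in\R^m$ \emph{$(p,J,\rho)$-separated} if each $x_a$ comes with a list of unit vectors $\nu_{a,1},\dots,\nu_{a,p}$, repetitions allowed, such that
\begin{itemize}
\item $|\nu_{a,j}^\top x_a|\ge\rho>0$ for all $j$, and
\item for each $b\ne a$, we have $\nu_{a,j}^\top x_b=0$ for at least $J$ values of $j$.
\end{itemize}
Every large separated set yields a lower bound.

\begin{theorem}\label{thm:general}
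There is an absolute constant $d_0$ for which the following holds. Let $p$ be even, $4\le J\le p$ and $T\ge1$ be integers, and suppose that $\R^m$ contains a $(p,J,\rho)$-separated set of size $s\ge64mT$. Let $d$ be an integer with
\begin{equation}\label{eq:d}
d\ge\max\big\{d_0,\ s,\ m^4,\ 1/\rho,\ (16pT)^{64p/J}\big\}.
\end{equation}
Then
\[
\Gamma\ge d^{106p}\quad\Rightarrow\quad\Ep(n,m,\kappa)\ge T/2.
\]
\end{theorem}

\subsection{A growing number of scores}

\begin{theorem}\label{thm:growing}
There are absolute constants $c,C>0$ such that, whenever $m\ge C$ and $\Gamma\ge C$,
\[
\Ep(n,m,\kappa)\ge\exp\big(c\min\{m,\sqrt{\log\Gamma}\}\big).
\]
If in addition $\log\Gamma\le m\le\Gamma$, then $\Ep(n,m,\kappa)\ge\exp\big(c\sqrt{\log\Gamma\,\log m}\big)$.
\end{theorem}

\subsection{A fixed number of scores}

\begin{theorem}\label{thm:fixed}
For every $m\ge2$ there are $c_m,C_m>0$ such that, whenever $\Gamma\ge C_m$,
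\[
\Ep(n,m,\kappa)\ge c_m\left(\frac{\log\Gamma}{\log\log\Gamma}\right)^{(m-1)/2}.
\]
\end{theorem}

For $\kappa=n^{1/2+\delta}$ and large $n$ we have $n^{\delta/2}\le\Gamma\le n$. This gives the table in the introduction; in its last row we use monotonicity in $m$ when $m>\Gamma$. Already for $m=4$, the required number of epochs grows faster than $\log(n\kappa)$.

\section{Separated Sets}\label{sec:sets}

Theorems~\ref{thm:growing} and~\ref{thm:fixed} come from two explicit families.

\paragraph{Codes.} Let $k\ge16$, let $p$ be a multiple of $8$, and let $m=kp$. Index the coordinates of $\R^m$ by $[p]\times[k]$, where $[k]=\{1,\dots,k\}$. Greedily select words $a\in[k]^p$ at pairwise Hamming distance at least $p/2$. Each selected word excludes at most $2^pk^{p/2}$ words, so we get at least $(k/4)^{p/2}\ge k^{p/4}$ of them. Keep $k^{p/4}$ words and put
\[
x_a=p^{-1/2}\sum_{j=1}^pe_{(j,a_j)},\qquad\nu_{a,j}=e_{(j,a_j)}.
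\]
This set is $(p,\,p/2,\,p^{-1/2})$-separated.

\paragraph{Grids.} Let $m,k\ge2$. For $a\in[k]^{m-1}$, let $x_a$ be the normalization of $(a,1)$. Its list consists of four copies of the normalization of $e_j-te_m$, for each $j<m$ and each $t\in[k]\setminus\{a_j\}$. If $b_j\ne a_j$, then $e_j-b_je_m$ is orthogonal to $x_b$. So these $k^{m-1}$ points are $(p,4,\rho)$-separated, with $p=4(m-1)(k-1)$ and $\rho=1/(2k^2\sqrt m)$.

\section{Proofs}

Several ingredients are borrowed. Chains of powers of differences appear in \cite{ASS}, and revealing hidden directions one phase at a time goes back to \cite{Nem,WS}. Masks with zero sum are the basis of additive secret sharing. Hiding an exact average under fluctuations $\sqrt n$ times larger is also the idea of \cite{PTJ}. The term $\varepsilon Z_0$ comes from the spiked tensor model \cite{RM}, and a cutoff combined with a convex penalty is also used in \cite{Superfast}. The main new steps are Lemma~\ref{lem:restrict}, a quantitative relative of Green's hyperplane restriction theorem \cite{Green}, and Lemma~\ref{lem:list}, an analogue of list recovery for codes.

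Besides textbook facts, we use three published results.
\begin{enumerate}
\item[(F1)] \cite{Banach} For $g\in\cS_d$, the number $\|g\|_*:=\max_{\|w\|=1}|g(w)|$ equals the maximum of $\langle g,w_1\otimes\dots\otimes w_p\rangle$ over unit vectors $w_j$. Looking at the largest entry of $g$ gives $D^{-1/2}\|g\|\le\|g\|_*\le\|g\|$.
\item[(F2)] \cite{BG} If $F$ is a polynomial of degree at most $k$, where $k\ge1$, and $X$ is uniform on a convex body $V\subset\R^r$, then $\Prob(|F(X)|<\theta^k\max_V|F|)\le4r\theta$ for all $\theta>0$.
\item[(F3)] \cite{GJ,VC} A family of sets defined by one polynomial inequality with $r$ real parameters, of total degree $k$ in the point and the parameters, has VC dimension at most $\bar r=2r\log_2(8ek)$. If $n/\bar r$ exceeds an absolute constant, then with probability at least $3/4$ the frequencies of all these sets in an i.i.d.\ sample of size $n$ are within $1/32$ of their probabilities.
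\end{enumerate}

Until Section~\ref{sec:last} we assume the hypotheses of Theorem~\ref{thm:general}, including $\Gamma\ge D^{106}$, and take $d_0$ large. Note that $d\ge(pN)^{64}$, $D\ge d^4$, $n\ge D^2$ and $\dim\cS_m\le\dim\cS_d\le D$.

\subsection{The data}

Let $\cB$ be the Frobenius unit ball of $\R^{d\times m}$, and let $\Lambda_a=\nu_{a,1}\otimes\dots\otimes\nu_{a,p}$. For $g=(g_1,\dots,g_s)\in\cS_d^s$, define the $s\times s$ matrix $X_g(A)$ by
\begin{equation}\label{eq:X}
X_g(A)_{ab}=\langle\Lambda_a,R_Ag_b\rangle=\langle g_b,\ A\nu_{a,1}\otimes\dots\otimes A\nu_{a,p}\rangle.
\end{equation}
Its determinant $F_g(A)$ is linear in each $g_b$ and has degree at most $ps$ in $A$.

\begin{lemma}[Choice of the examples]\label{lem:data}
There are $A_1,\dots,A_n\in\cB$ such that:
\begin{enumerate}
\item[(a)] for every $g\in\cS_d^s$, at least $15n/16$ indices $i$ satisfy $|F_g(A_i)|\ge D^{-3s}\max_{\cB}|F_g|$;
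\item[(b)] for every $w\in\R^d$, at least $15n/16$ indices $i$ satisfy $\|A_i^\top w\|\ge d^{-3}\|w\|$;
\item[(c)] $M\succeq D^{-8}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in\cS_d^s$ and $h\in\cS_d$ consider the sets
\[
\{A\in\cB:\ |F_g(A)|<D^{-3s}\textstyle\max_{\cB}|F_g|\},\qquad\{A\in\cB:\ |h(Ae_1)|<D^{-3}\|h\|_*\}.
\]
By (F2) with $\theta=d^{-3}$, each has uniform probability at most $4dm/d^3\le1/32$. They belong to the families $\{A:F_g(A)^2<t\}$ and $\{A:h(Ae_1)^2<t\}$, which have at most $sD+1$ parameters and total degree at most $2s(p+1)$. Thus $\bar r\le d^2D\le n/d^2$ in (F3). So there is a sample $A_1,\dots,A_n$ with at most $n/16$ points in each of these sets.

This proves (a), and the choice $h=w^{\otimes p}$ proves (b). For general $h$, at least $15n/16$ indices satisfy $\|R_ih\|\ge|h(A_ie_1)|\ge D^{-7/2}\|h\|$ by (F1). This proves (c).
\end{proof}

\subsection{Few forms can be prepared in advance}

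Put $D_0=m^Jd^{p-J}$ and $\eta=D^{-88}$. We first show that a large space of forms has a restriction of large rank.

\begin{lemma}[Restriction]\label{lem:restrict}
If $W\subseteq\cS_d$ is a subspace with $\dim W>D_0$, then there are unit vectors $g_1,\dots,g_s\in W$ and a matrix $A\in\cB$ with $|F_g(A)|\ge D^{-6s}$.
\end{lemma}

\begin{proof}
Let $A$ be uniform on $\cB$. For each $b$, write $A=H_b+z_bx_b^\top$ with $z_b=Ax_b$. This decomposition is orthogonal. Given $H_b$, the vector $z_b$ is therefore uniform on the ball in $\R^d$ of radius $r_b=(1-\|H_b\|_F^2)^{1/2}$.

The condition
\[
\big((H_b^\top)^{\otimes J}\otimes I^{\otimes(p-J)}\big)g_b=0
\]
consists of $D_0$ linear equations, so it has a unit solution $g_b\in W$. We choose one as a measurable function of $H_b$ alone: project a fixed basis of $W$ onto the solution space and normalize the first nonzero projection.

If $a\ne b$, then at least $J$ factors in \eqref{eq:X} satisfy $A\nu_{a,j}=H_b\nu_{a,j}$. Since $g_b$ is symmetric, $X_g(A)_{ab}=0$. Hence $X_g(A)$ is diagonal.

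Given $H_b$, the $b$-th diagonal entry is a polynomial $q_b(z_b)$ of degree $p$, whose top-degree part is $g_b(z_b)\prod_j\nu_{b,j}^\top x_b$. Restrict $q_b$ to the diameter through a maximizer of $|g_b|$. A monic polynomial of degree $p$ has maximum modulus at least $2^{1-p}$ on $[-1,1]$. So if $r_b\ge1/d$, then (F1) and $\rho\ge1/d$ give
\[
\max_{\|z\|\le r_b}|q_b(z)|\ge2^{-p}r_b^p\rho^pD^{-1/2}\ge D^{-3}.
\]
All the radii are at least $1/d$ unless $\|A\|_F^2>1-d^{-2}$, which has probability $1-(1-d^{-2})^{dm/2}\le m/(2d)$. By (F2), applied conditionally on $H_b$, the probability that $|q_b(z_b)|$ is less than $D^{-3}$ times its maximum is at most $4/d^2$. Since $m/(2d)+4s/d^2<1$, for some $A$ all diagonal entries have modulus at least $D^{-6}$.
\end{proof}

Let $Q=(Q_1,\dots,Q_n)$ be subspaces of $\cS_m$. Later, $Q_i$ will be the span of the measurements made on $G_i$. Call $i$ \emph{light} if $\dim Q_i\le s/16$, and define the set of prepared forms
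\[
\cL(Q)=\big\{h\in\cS_d:\ \|h\|\le1,\ \ \dist(R_ih,Q_i)\le\eta\text{ for at least $n/4$ light indices }i\big\}.
\]
These indices may depend on $h$, so $\cL(Q)$ need not be convex.

\begin{lemma}[Prepared forms]\label{lem:list}
Suppose $\cL(Q)$ is nonempty. Then it lies within distance $D^{-1/2}$ of a subspace $W$ with $\dim W\le D_0$. Moreover, for fixed $Q$ and $2\le j\le N$,
\begin{equation}\label{eq:zeta}
\E\Big[\sup_{h\in\cL(Q)}|h(u_j)|\Big]\le\zeta:=p^p(m/d)^{J/4}.
\end{equation}
\end{lemma}

\begin{proof}
The convex hull $\mathcal K$ of $\cL(Q)$ is compact and symmetric. By John's theorem, applied in the span of $\mathcal K$, there is a centered ellipsoid $E$ with $E\subseteq\mathcal K\subseteq\sqrt D\,E$. Let $W$ be spanned by its semi-axes of length at least $1/D$. Then $\mathcal K$ lies within $D^{-1/2}$ of $W$ and contains the ball of radius $1/D$ in $W$.

Suppose $\dim W>D_0$. Dividing the forms of Lemma~\ref{lem:restrict} by $D$, we obtain $g\in\mathcal K^s$ and $A\in\cB$ with $|F_g(A)|\ge D^{-7s}$. As $|F_g(A)|$ is convex in each $g_b$, we can replace the $g_b$ one at a time by elements $h_b\in\cL(Q)$ without decreasing it. By Lemma~\ref{lem:data}(a), the tuple $h=(h_1,\dots,h_s)$ satisfies
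\begin{equation}\label{eq:large}
|F_h(A_i)|\ge D^{-10s}
\end{equation}
for all but $n/16$ indices. For each $b$, therefore, at least $3n/16$ light indices satisfy both \eqref{eq:large} and $\dist(R_ih_b,Q_i)\le\eta$. By averaging, some light index $i$ satisfies \eqref{eq:large} and has $\dist(R_ih_b,Q_i)\le\eta$ for at least $3s/16$ values of $b$.

For these $b$, replace $R_ih_b$ by its projection onto $Q_i$ in the definition of $X_h(A_i)$. Each entry changes by at most $\eta$, and the new matrix has rank at most $13s/16+s/16=7s/8$. So at least $s/8$ singular values of $X_h(A_i)$ are at most $s\eta$. The others are at most $s$, because the entries are bounded by $1$. Hence
\[
|F_h(A_i)|\le s^s\eta^{s/8}=s^sD^{-11s}<D^{-10s},
\]
contradicting \eqref{eq:large}. Thus $\dim W\le D_0$.

Now let $u=u_j$ and let $u'$ be an independent copy. Then $u^\top u'$ is a signed sum of at most four inner products of independent normalized sign vectors. Each has $L^{2p}$ norm at most $\sqrt{2p/d}$ by Khintchine's inequality, so $\E(u^\top u')^{2p}\le(32p/d)^p$. Let $\Pi_W$ be the projection onto $W$, and let $\Sigma$ be the second-moment matrix of $u^{\otimes p}$. We have $\|\Sigma\|_F^2=\E(u^\top u')^{2p}$, and so
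\[
\E\|\Pi_Wu^{\otimes p}\|^2=\langle\Pi_W,\Sigma\rangle\le\sqrt{D_0}\,\|\Sigma\|_F\le(32p)^{p/2}(m/d)^{J/2}.
\]
Since $\|u\|\le2$, every $h\in\cL(Q)$ satisfies $|h(u)|\le\|\Pi_Wu^{\otimes p}\|+2^pD^{-1/2}$. The expectation in \eqref{eq:zeta} is thus at most $2(32p)^{p/4}(m/d)^{J/4}$, which is at most $\zeta$ because $p\ge4$.
\end{proof}

\subsection{Properties of the objective}

\begin{lemma}[The instance is admissible]\label{lem:valid}
With probability at least $7/8$, the construction of Section~\ref{sec:construction} has the following properties. The function $f$ is convex, the losses are $l$-smooth with $l=3\beta\le\kappa\lambda$, and every successful output satisfies
\begin{equation}\label{eq:success}
\|\hat w\|\le N^3\qquad\text{and}\qquad v_{T+1}^\top\hat w\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the Gram matrix of $v_0,\dots,v_{N-1}$. We work on the event
\begin{equation}\label{eq:good}
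V\succeq\tfrac12I,\qquad\varepsilon p\|Z_0\|_*\le\mu,\qquad\max_i\|G_i\|\le D^{98}\sqrt{n\log n}.
\end{equation}

\emph{Probability.} Since $\E\|V-I\|_F^2\le N^2/d$, the first condition fails with probability at most $4N^2/d$. The sphere has a $\frac12$-net of size at most $5^d$. Using it in each of the $p$ arguments gives
\[
\E\|Z_0\|_*\le2^p\sqrt{2\log(2\cdot5^{dp})}\le2^{p+1}\sqrt{dp}.
\]
As $2^{p+5}p^{3/2}\le16^p\le N^p$, the second condition fails with probability at most $1/16$. Finally, $\|\Theta_N\|\le\sqrt D+N2^p\le D$. By Lemma~\ref{lem:data}(c) and Gaussian concentration,
\[
\E\max_i\|G_i\|\le\sigma\sqrt n\big(\sqrt D+\sqrt{2\log n}\big)+D^8\big(D+2\sigma\sqrt D\big)\le D^{97}\sqrt{n\log n}.
\]
So the third condition fails with probability at most $1/D$. The three failure probabilities sum to less than $1/8$.

\emph{Smoothness.} For $j\le2$, the $j$-th derivative of $G_i$ at $y$ has norm at most $p^j\|G_i\|\|y\|^{p-j}$. The first term of \eqref{eq:loss} vanishes for $\|y\|\ge4d^4$. By the product rule, its Hessian has norm at most
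\[
C_\chi\,p^2(4d^4)^{p-2}\|G_i\|\le D^5\|G_i\|\le\beta/D^2,
\]
where $C_\chi$ depends only on $\chi$. The function $(\|y\|-d)_+^2$ is convex and $2$-smooth. Hence $\phi_i$ is $3\beta$-smooth, and $3\beta/\lambda\le D^{106}\sqrt{n\log n}\le\kappa$.

\emph{Convexity.} The gradient of $f$ is Lipschitz, so it suffices to show $\nabla^2f\succeq0$ almost everywhere. We have
\[
\nabla^2(\mu\|w\|^p)\succeq\mu p\|w\|^{p-2}I,\qquad\|\varepsilon\nabla^2Z_0(w)\|\le\varepsilon p^2\|Z_0\|_*\|w\|^{p-2}.
\]
By \eqref{eq:good}, the form $\mu\|w\|^p+\varepsilon Z_0(w)$ is convex, and it lies between $0$ and $2\mu\|w\|^p$. For $\|w\|<2d^4$ all cutoffs equal $1$, so $f$ is convex there by \eqref{eq:sum}.

Now let $\|w\|\ge2d^4$ and let $z$ be a unit vector. By Lemma~\ref{lem:data}(b), at least $7n/8$ indices satisfy both $\|A_i^\top w\|\ge2d$ and $\|A_i^\top z\|\ge d^{-3}$. The Hessian of $(\|y\|-d)_+^2$ is at least $I$ when $\|y\|\ge2d$. Outside the null set where some $\|A_i^\top w\|$ equals $d$, it follows that
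\[
z^\top\nabla^2f(w)z\ge\tfrac78\beta d^{-6}-\beta/D^2\ge0.
\]

\emph{Successful points.} For $\|w\|\le d$ the penalties vanish, and
\[
P(w)=\Theta_N(w)+\varepsilon Z_0(w)-v_0^\top w+\tfrac\lambda2\|w\|^2.
\]
Since $V\succeq I/2$, there is $\bar w$ with $v_t^\top\bar w=N-t$ for all $t$ and $\|\bar w\|^2\le2N^3\le N^4$. Then $u_t^\top\bar w=1$ for all $t$, so $P(\bar w)\le N/p-N+2+\frac12\le-9T$. As $P(0)=0$, success implies $P(\hat w)\le P(w^*)/2\le-4T$.

On the other hand, $v_0=u_1+\dots+u_t+v_t$, and $x^p/p-x\ge-1$ for all real $x$. Hence
\[
P(w)\ge-t-v_t^\top w+\tfrac\lambda2\|w\|^2\qquad\text{for }\|w\|\le d\text{ and }t\le N.
\]
With $t=N$, this shows $P>0$ on the sphere $\|w\|=N^3$. By convexity and $P(0)=0$, the same holds outside that sphere, so $\|\hat w\|\le N^3$. With $t=T+1$, we get $v_{T+1}^\top\hat w\ge3T-1\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

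We need a standard fact about adaptive measurements of a Gaussian vector.

\begin{lemma}\label{lem:gauss}
Let $G$ be a Gaussian vector with a fixed nonsingular covariance and with mean either $a$ or $a'$. A deterministic procedure adaptively observes a bounded number of values $\langle Y,G\rangle$. Let $\mathcal Q$ be the span of the vectors $Y$ it uses, and put
\[
\snr(\mathcal Q)=\sup\{\langle Y,a-a'\rangle:\ Y\in\mathcal Q,\ \mathrm{Var}\langle Y,G\rangle\le1\},
\]
where the variance is computed for fixed $Y$. For every $\gamma>0$, the two laws of the transcript are within total variation distance $\gamma/2+\Prob_a(\snr(\mathcal Q)>\gamma)$.
\end{lemma}

\begin{proof}
After a linear change of variables and Gram--Schmidt, the covariance is $I$ and the measurements $Y^1,Y^2,\dots$ are orthonormal. Then $\snr(\mathcal Q)^2=\sum_j\langle Y^j,a-a'\rangle^2$. Interrupt the procedure just before a measurement that would take this sum above $\gamma^2$. Given the past, the $j$-th answer is normal with variance $1$ and mean $\langle Y^j,a\rangle$ or $\langle Y^j,a'\rangle$. By the chain rule, the laws of the interrupted transcript have Kullback--Leibler divergence at most $\gamma^2/2$. By Pinsker's inequality, their total variation distance is at most $\gamma/2$. Thus every event $B$ about the full transcript satisfies $\Prob_a(B)\le\Prob_a(\text{interrupted})+\Prob_{a'}(B)+\gamma/2$.
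\end{proof}

Consider a method making at most $nT/2$ calls, and fix its random seed. We enforce the budget on all inputs, admissible or not. By \eqref{eq:loss} and Euler's identity $G_i(y)=y^\top\nabla G_i(y)/p$, the answer to a call $(i,y)$ is a known function of $\nabla G_i(y)$. We record these $m$ linear measurements of $G_i$ in the transcript.

Split the calls into $T$ consecutive phases of at most $\lceil n/2\rceil\le9n/16$ calls each. Let $Q_i^t\subseteq\cS_m$ be the span of the measurements of $G_i$ in the first $t$ phases. Since $\sum_i\dim Q_i^t\le mnT/2$ and $s\ge64mT$, at most $n/8$ indices are not light.

Let \emph{experiment $t$} be the run in which $\Theta_t$ replaces $\Theta_N$ in \eqref{eq:shares}. Experiment $N$ is the true run. In experiment $t$, the transcript is independent of $(v_{t+1},\dots,v_{N-1})$. Let $\delta_t$ be the total variation distance between experiments $N$ and $t$ for the joint law of $v=(v_1,\dots,v_{N-1})$ and the transcript of the first $t$ phases. Then $\delta_0=0$, and we claim that
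\begin{equation}\label{eq:step}
\delta_{t+1}\le\delta_t+\frac1{2N}+\frac{N^2\zeta}{\varepsilon}\qquad(0\le t<T).
\end{equation}

To prove this, condition on $v$. For a fixed $Y=(Y_1,\dots,Y_n)\in\cS_m^n$, put
\[
\langle Y,G\rangle=\frac1n\sum_i\langle Y_i,G_i\rangle,\qquad g=M^{-1}\frac1n\sum_iR_i^*Y_i.
\]
In experiment $k$, formula \eqref{eq:shares} gives
\[
\langle Y,G\rangle=\langle g,\Theta_k\rangle+\varepsilon\langle g,Z_0\rangle+\frac{\sigma}{\sqrt n}\sum_{i=1}^n\langle Y_i-R_ig,Z_i\rangle.
\]
Its variance is
\begin{equation}\label{eq:var}
\varepsilon^2\|g\|^2+\frac{\sigma^2}{n}\sum_{i=1}^n\|Y_i-R_ig\|^2.
\end{equation}
This does not depend on $k$ and is positive for $Y\ne0$. So Lemma~\ref{lem:gauss} applies to the first $t+1$ phases of experiments $N$ and $t+1$, with $\mathcal Q=Q_1^{t+1}\times\dots\times Q_n^{t+1}$.

Suppose $Y\in\mathcal Q$ and \eqref{eq:var} is at most $1$. Then $\|\varepsilon g\|\le1$, and all but $n/16$ indices satisfy
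\[
\dist(R_i(\varepsilon g),Q_i^{t+1})\le4\varepsilon/\sigma\le\eta.
\]
Discard the exceptions, the indices that are not light, and the indices queried in phase $t+1$. At least $n-n/16-n/8-9n/16=n/4$ indices remain, and for them $Q_i^{t+1}=Q_i^t$. Hence $\varepsilon g\in\cL(Q^t)$, and
\[
\snr(\mathcal Q)\le U_t:=\frac1\varepsilon\sum_{j=t+2}^N\ \sup_{h\in\cL(Q^t)}|h(u_j)|.
\]

The variable $U_t$ depends only on $v$ and the first $t$ phases. The vectors $u_{t+2},\dots,u_N$ are functions of $v_{t+1},\dots,v_{N-1}$, so in experiment $t$ they are independent of $Q^t$. In that experiment, \eqref{eq:zeta} and Markov's inequality give $\Prob(U_t>1/N)\le N^2\zeta/\varepsilon$. In experiment $N$ this probability is larger by at most $\delta_t$. Applying Lemma~\ref{lem:gauss} with $\gamma=1/N$ and averaging over $v$ proves \eqref{eq:step}.

Next, $J\ge4$, $m\le d^{1/4}$ and \eqref{eq:d} imply
\[
\frac{N^3\zeta}{\varepsilon}=N^{3p+3}p^pd^{1/2}(m/d)^{J/4}\le(pN)^{4p}d^{-J/16}\le1.
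\]
Summing \eqref{eq:step} gives $\delta_T\le3T/(2N)=3/32$. In experiment $T$, the output is independent of $v_{T+1}$, so \eqref{eq:success} has probability at most $N^6/d\le1/32$ by Chebyshev's inequality. In the true run, \eqref{eq:success} therefore has probability at most $1/8$. This remains true after averaging over the seed.

If the method succeeded with probability at least $1/2$ on every admissible problem, Lemma~\ref{lem:valid} would give \eqref{eq:success} probability at least $7/16$. This is a contradiction.\qed

\subsection{Proofs of Theorems~\ref{thm:growing} and~\ref{thm:fixed}}\label{sec:last}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Take the code of Section~\ref{sec:sets} in $\R^{kp}$, with $k\ge16$ and $p\ge32$ a multiple of $8$. Put $J=p/2$, $s=k^{p/4}$ and $T=k^{p/8}$. Since $k^{p/8}\ge64kp$, we have $s\ge64kpT$ and $16pT\le k^{p/4}$. So $d=k^{32p}$ satisfies \eqref{eq:d} as soon as it is at least $d_0$. Theorem~\ref{thm:general} and monotonicity in $m$ then give
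\begin{equation}\label{eq:code}
m\ge kp,\quad\log\Gamma\ge3400\,p^2\log k\qquad\Rightarrow\qquad\Ep(n,m,\kappa)\ge\tfrac12k^{p/8}.
\end{equation}

For the first claim, let $k=16$ and let $p$ be the largest multiple of $8$ satisfying the two conditions in \eqref{eq:code}. If $C$ is large, then $p\ge32$, $d\ge d_0$ and $p=\Omega(\min\{m,\sqrt{\log\Gamma}\})$.

For the second claim, let $k=\lfloor m^\alpha\rfloor$ with $\alpha=10^{-7}$, and let $p$ be the largest multiple of $8$ with $3400\,p^2\log k\le\log\Gamma$. Since $m\le\Gamma$, we have $p\ge32$. If $C$ is large, then $k\ge16$ and $d\ge d_0$. Also $p\le\sqrt{\log\Gamma}\le\sqrt m$, so $kp\le m$. Finally, $p\log k=\Omega(\sqrt{\log\Gamma\,\log m})$, and \eqref{eq:code} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take the grid of Section~\ref{sec:sets}, with $J=4$, $p=4(m-1)(k-1)$ and $T=\lfloor k^{m-1}/(64m)\rfloor$. For large $k$ we have $T\ge1$, and $d=(16pT)^{16p}$ satisfies \eqref{eq:d}. Moreover, $\log d^{106p}=O(k^2\log k)$, with a constant depending only on $m$. So the condition $\Gamma\ge d^{106p}$ holds for some $k$ of order $\sqrt{\log\Gamma/\log\log\Gamma}$. Theorem~\ref{thm:general} gives $\Ep(n,m,\kappa)\ge T/2$, which is of order $k^{m-1}$.
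\end{proof}

\end{document}
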